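# DUAL INDICES AND TIME REVERSAL: EVERY ACHIEVABLE PERFORMANCE VECTOR OF A FINITE DISCOUNTED MULTIARMED BANDIT IS ATTAINED BY INDEPENDENTLY RANDOMIZED INDICES

Claude

*Autonomous unpublished manuscript*

The Gittins index turns a reward vector into an optimal policy. We study the inverse task of turning a target performance vector into a policy. In a discounted multiarmed bandit with $n$ states in all, we attach to each state a *dual index*: a Gittins index of the time-reversed project, which depends only on that project and its part of the target. We prove that: (1) at most $n$ of the $2^n$ conservation laws, selected by the dual indices, decide whether the target is attainable; (2) every achievable vector of discounted state frequencies is achieved by an index policy in which the projects randomize once, independently, and without reversing the order of their own states; (3) the test and the policy are computed in $O(n^3)$ arithmetic operations. Such policies therefore lose nothing under any objective or constraints on the state frequencies. For Klimov's stable $M/G/1$ queue with feedback we give an $O(n^5)$ test for prescribed bounds on the mean queue lengths. For arbitrary extended polymatroids, a test with polynomially many operations would solve the threshold problem for two-action discounted Markov decision processes in polynomially many operations, whatever the discount factor.

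*Key words.* Multiarmed bandit, Gittins index, time reversal, extended polymatroid, multiclass queue.

## 1. Introduction

The polyhedral approach to stochastic scheduling works in two steps. One first selects a point in the region of achievable performance, and then finds a policy that produces it. With a linear objective and no side constraints the second step is immediate, because the point is a vertex and vertices are priority rules. With budgets, fairness requirements or nonlinear utilities, the point can lie anywhere in the region. This paper concerns the second step, chiefly in the following model.

*The multiarmed bandit.* Projects $k=1,\dots,K$ have disjoint finite state sets $\mathcal N_k$ of sizes $n_k$, whose union $\mathcal N$ has size $n$. Their initial states are independent, and $\alpha_i$ is the probability that state $i$ is initially occupied. At each time $t=0,1,\dots$ one project is played. It moves from $i$ to $j$ with probability $p_{ij}$, while the others stay put. An *admissible* policy $u$ is nonanticipative and may randomize. For a discount factor $0<\beta<1$, its performance vector is

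$$x_i^u=E_u\sum_{t\ge0}\beta^t\,1\{\text{the project played at time }t\text{ is in state }i\}.$$

**DEFINITION 1 (ATTAINABLE TARGETS).** A target $x\ge0$ is *attainable* if $x^u\le x$ for some admissible $u$.

Every performance vector has coordinate sum $1/(1-\beta)$. For a target with that sum, attainability therefore means $x^u=x$.

**DEFINITION 2 (PRIVATE INDEX POLICIES).** Under a *private index policy*, the projects independently draw tables $I_k:\mathcal N_k\to\mathbb R$ before time 0. Thereafter a project whose current state has the largest index is played. The policy is *ranked by* $\theta\in\mathbb R^{\mathcal N}$ if, within each project, $I_k(i)$ is always a nondecreasing function of $\theta_i$.

Gittins and Jones (1974) showed that deterministic tables suffice for linear objectives. Bertsimas and Niño-Mora (1996), cited below as BN, explained this by showing that the performance region is an extended polymatroid, described by one conservation law for each subset of $\mathcal N$. They realize a general point through Carathéodory's theorem, as a common lottery over priority rules. That construction retains neither a ranking of the states nor a decomposition by project. Two questions follow. *Is there an index theorem for every point of the region? Can attainability be decided as cheaply as a linear objective is optimized?*

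The synthesis problem for queues goes back to Mitrani and Hine (1977) and Coffman and Mitrani (1980). When the region is a polymatroid, attainability reduces to submodular function minimization, which is strongly polynomial (Grötschel, Lovász and Schrijver 1988). Federgruen and Groenevelt (1988) and Itoko and Iwata (2007) give faster tests for queues without feedback.

For extended polymatroids the ellipsoid method applies, but its operation count depends on the numerical data. Denardo, Feinberg and Rothblum (2013) solve linearly constrained bandits by column generation and obtain a common lottery over priority rules. Bertsimas, Paschalidis and Tsitsiklis (1995) describe Klimov's region with $O(n^2)$ variables. Sato and Shirakawa (2026) study a related polytope of search behavior in Pandora's problem. We know of no earlier test, for general bandits or for Klimov's model, whose operation count is polynomial in $n$ alone.

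Our results are as follows. An operation is an arithmetic operation or a comparison.

1. Each project converts its own part of the target into dual indices, which are Gittins indices of its time reversal (Proposition 1).
2. The dual indices select at most $n$ nested conservation laws. If any law is violated, a most violated one is among them (Theorem 1).
3. If these laws hold, a private index policy ranked by the dual indices attains the target. The whole computation takes $O(n^3)$ operations (Theorem 2).
4. In Klimov's model, assumed stable with finite second moments of service, $n$ nested laws again decide attainability. They are found in $O(n^5)$ operations (Theorem 3).
5. For general extended polymatroids the test contains the threshold problem for two-action discounted Markov decision processes (Proposition 2).

The proof of Theorems 1 and 2 reduces the bandit to a one-shot contest among the projects, governed by Border's (1991) inequalities for auctions. The ordering that selects linearly many of those inequalities is due to Cai, Daskalakis and Weinberg (2012). We also use the running minimum of the index, as in Weber (1992), and the rounding scheme of Chacon and Walsh (1976). What we add is the reduction by time reversal and the construction of the policy.

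Section 2 works through an example. Section 3 introduces the dual indices and the test, and §4 constructs the policy. Section 5 treats other indexable systems, and §6 states the limits of the results.

## 2. A two-armed example

Let $\beta=1/2$. The first project has the single state 1. The second starts in state 2 and alternates between states 2 and 3. Take the target $x=(3/4,\ 11/12,\ 1/3)$.

Played forever, the second project has frequencies $(4/3,2/3)$. We accumulate this vector until a coordinate reaches its target. State 3 does so first, at weight $\theta_3=1/2$. We then make state 3 a stopping state, which changes the frequencies to $(1,0)$, and continue. State 2 reaches its target at total weight $\theta_2=3/4$. Thus

$$(x_2,x_3)=\tfrac12\left(\tfrac43,\tfrac23\right)+\tfrac14(1,0)+\tfrac14(0,0).$$

The numbers $\theta_2,\theta_3$ are the dual indices. The second project should behave as if it were stopped when its dual index first falls below a uniform random threshold.

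That threshold has to be supplied by its competitor. Give states 3 and 2 the indices 2 and 4. Let the first project draw the index 1, 3 or 5 with probabilities $1/2,1/4,1/4$. The resulting performance is $x$.

In general all projects must supply thresholds to one another at the same time. We shall see that the conservation laws are exactly the condition for this to be possible.

## 3. Dual indices and the performance region

### 3.1. Conservation laws

Declare each play *fatal* with probability $1-\beta$, independently of everything else, and halt the system after the first fatal play. Then $x_i^u$ is the expected number of plays in state $i$.

Generate in advance the states $X_0^k,\dots,X_{\zeta_k}^k$ in which project $k$ would be played, up to and including its own first fatal play. Call this sequence its *life*. The lives are finite and independent.

For $S\subseteq\mathcal N$, let $b_k(S)$ be the probability that the life of project $k$ meets $S$. For $i\in S$, let $A_i^S$ be the probability that a life started at $i$ never returns to $S$. The *slack* of a target $x$ at $S$ is

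$$\Delta(S)=\sum_{i\in S}A_i^Sx_i-\prod_{k=1}^Kb_k(S).$$

Up to scaling, the next lemma is the necessity part of Proposition 8 in BN.

**LEMMA 1.** *If $x$ is attainable, then $\Delta(S)\ge0$ for every $S$.*

**PROOF.** Given the past, a play in state $i\in S$ is the last visit of its life to $S$ with probability $A_i^S$. So $\sum_{i\in S}A_i^Sx_i^u$ is the expected number of projects whose last visit to $S$ is played. The project that halts the system has played its whole life. Hence this number is at least one whenever all lives meet $S$. Finally, $x\ge x^u$. □

### 3.2. Dual indices

Fix a target $x\ge0$ and a project $k$. Vectors in this subsection are rows indexed by $\mathcal N_k$, and $P=(p_{ij})$. For $U\subseteq\mathcal N_k$, let $\nu_i^U$ be the expected number of visits of the life to $i$ before it is first outside $U$. Thus

$$\nu_i^U=\alpha_i+\beta(\nu^UP)_i\quad(i\in U),\qquad \nu_i^U=0\quad(i\notin U).\tag{1}$$

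**DEFINITION 3 (DUAL INDICES).** Start from $y(0)=0$ and let the continuous path $y(\lambda)$, $0\le\lambda\le1$, move with right derivative $\nu^{U(\lambda)}$, where $U(\lambda)=\{i:y_i(\lambda)<x_i\}$. The *dual index* $\theta_i$ is the first $\lambda$ with $y_i(\lambda)=x_i$. If there is none, $\theta_i=1$.

A coordinate that reaches its target stays there. Hence $U(\lambda)=\{i:\theta_i>\lambda\}$ for $\lambda<1$, and

$$y(1)\le x,\qquad y_i(1)=x_i\ \text{ if }\theta_i<1.\tag{2}$$

This is an adaptive greedy procedure in the sense of BN, with the target in place of the rewards. Deleting a state from $U$ updates $(I-\beta P_{UU})^{-1}$ in $O(n_k^2)$ operations, so the procedure costs $O(n_k^3)$. Feinberg and Rothblum (2012) study related splittings of occupation measures.

Put $M_m^k=\min_{r\le m}\theta_{X_r^k}$. For $\lambda<1$, the quantity $\nu_i^{U(\lambda)}$ is the expected number of $m\le\zeta_k$ with $X_m^k=i$ and $M_m^k>\lambda$. Integrating over $\lambda$ gives

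$$y_i(1)=E\sum_{m\le\zeta_k}1\{X_m^k=i\}\,M_m^k.\tag{3}$$

The Gittins index represents rewards through its running minimum along paths that *start* at a given state. In (3) the paths *end* there. The next result makes the connection exact.

**PROPOSITION 1 (TIME REVERSAL).** *Suppose all states of the project are reachable. Put $\nu=\nu^{\mathcal N_k}$ and $w=x-\beta xP$. Consider the reversed chain, which moves from $j$ to $i$ with probability $\beta\nu_ip_{ij}/\nu_j$ and terminates with probability $\alpha_j/\nu_j$. Let a step from $j$ earn $w_j/\nu_j$, let termination cost $\lambda$, and allow free stopping. Then $\theta_j$ is the least $\lambda\in[0,1]$ at which stopping immediately in $j$ is optimal, or 1 if there is none.*

**PROOF.** Integrating (1) gives $y(\lambda)\le\lambda\alpha+\beta y(\lambda)P$, with equality on $U(\lambda)$. Therefore

$$y(\lambda)=\min\{x,\ \lambda\alpha+\beta y(\lambda)P\}.\tag{4}$$

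So $f=x-y(\lambda)$ satisfies $f=(w-\lambda\alpha+\beta fP)^+$. After division of coordinate $j$ by $\nu_j$, this is the Bellman equation of the stopping problem. Its solution is unique because the reversed chain is transient. Stopping in $j$ is optimal exactly when $f_j=0$. □

**REMARK.** Thus $\theta$ is the Gittins index of the reversed chain, in the form of Sonin (2008), truncated to $[0,1]$. Equation (4) is also the traffic equation of an overloaded Jackson network (Goodman and Massey 1984). Reachability is not needed below.

### 3.3. The laws that matter

Let $\Theta_k=M_{\zeta_k}^k$ be the least dual index in the life of project $k$, and let $F_k$ be its distribution function. It is available from Definition 3, since

$$1-F_k(\lambda)=(1-\beta)\sum_{i\in\mathcal N_k}\nu_i^{U(\lambda)}\qquad(0\le\lambda<1).$$

Let $\psi_k(a)$ be the integral over $[0,a]$ of the quantile function of $\Theta_k$. It is convex, nondecreasing and piecewise linear, and its slopes are the atoms of $\Theta_k$. For every event $B$,

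$$E[\Theta_k1_B]\ge\psi_k(\Pr B),\quad\text{with equality if }B=\{\Theta_k\le\lambda\}.\tag{5}$$

Define

$$D(a)=\sum_k\psi_k(a_k)-\prod_ka_k,\qquad z_k(s)=\Pr\{\Theta_kF_k(\Theta_k)\le s\}.$$

A *grid point* is a vector whose $k$th coordinate is 0 or a value of $F_k$, for each $k$. The points $z(s)$ form a chain of grid points. The following lemma is the argument of Cai, Daskalakis and Weinberg (2012), adapted to a box.

**LEMMA 2.** *Let $J\subseteq\{1,\dots,K\}$ and $c\ge0$, and let $p\le q$ be grid points in the coordinates $J$. The function*

$$D_{J,c}(a)=\sum_{k\in J}\psi_k(a_k)-c\prod_{k\in J}a_k$$

*attains its minimum over $[p,q]$ at $p$ or at a point $(z(s)\vee p)\wedge q$ with $s>0$.*

**PROOF.** The function is affine in each coordinate between consecutive grid values, so some grid point $a$ is a minimizer. Put $s=c\prod_{k\in J}a_k$. If $s=0$, then $p$ is also a minimizer, because each $\psi_k$ is nondecreasing.

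Suppose $s>0$. If $a_k>p_k$, write $a_k=F_k(\lambda)$ with $\lambda$ an atom. The left derivative $\lambda-s/a_k$ is nonpositive, so $\lambda F_k(\lambda)\le s$ and $z_k(s)\ge a_k$. If $a_k<q_k$, the next atom $\lambda'$ satisfies $\lambda'\ge s/a_k>0$. Then $\lambda'F_k(\lambda')>s$, so $z_k(s)\le a_k$. Together these give $a=(z(s)\vee p)\wedge q$. □

For $s\ge0$ define

$$S(s)=\bigcup_k\{i\in\mathcal N_k:\ \theta_i<1,\ \theta_iF_k(\theta_i)\le s\}.$$

These sets are nested, so at most $n$ distinct ones are nonempty.

**THEOREM 1 (A MOST VIOLATED LAW).** *For every target $x\ge0$,*

$$\min_{S\subseteq\mathcal N}\Delta(S)=\min_{a\in[0,1]^K}D(a).$$

*The left minimum is attained at $\emptyset$ or at some $S(s)$. It can be found in $O(\sum_kn_k^3+n\log n)$ operations.*

**PROOF.** Fix $S$. Let $B_k$ be the event that the life of project $k$ meets $S$, and on $B_k$ let $L$ be the time of its last visit. By (2), (3), the Markov property and (5),

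$$\sum_{i\in S\cap\mathcal N_k}A_i^Sx_i\ \ge\ \sum_{i\in S\cap\mathcal N_k}A_i^Sy_i(1)=E[M_L^k1_{B_k}]\ \ge\ E[\Theta_k1_{B_k}]\ \ge\ \psi_k(b_k(S)).\tag{6}$$

Hence $\Delta(S)\ge D(b_1(S),\dots,b_K(S))$.

For $S=S(s)$ all three inequalities in (6) are equalities. The first is an equality by (2). Within project $k$, every state of $S(s)$ has a smaller dual index than every state outside it. So $M_L^k=\Theta_k$ on $B_k$, and $B_k$ is a lower level set of $\Theta_k$. This gives the other two. It also shows that $b_k(S(s))=z_k(s)\wedge q_k$, where $q_k=\Pr\{\Theta_k<1\}$.

On $[q_k,1]$ the function $\psi_k$ has slope 1, so $D$ is nondecreasing in $a_k$ there. Its minimum is therefore attained in $[0,q]$. By Lemma 2, the minimum equals $D(0)=\Delta(\emptyset)$ or $D(z(s)\wedge q)=\Delta(S(s))$ for some $s$.

After the dual indices are computed, sort the numbers $\theta_iF_k(\theta_i)$. The values of $D$ along the chain then follow by updating a running sum and product, with zero factors counted separately. □

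## 4. Synthesis of an index policy

Assume now that $D\ge0$. We first find the distribution that the least index in each life should have. We then round the dual indices so as to produce it.

### 4.1. Staircases

In the setting of Lemma 2, a *staircase* from $p$ to $q$ is a finite sequence of moves, each strictly increasing one coordinate. The *height* of a move is $c$ times the product of the other coordinates in $J$. Let $W_k(a)$ be the height of the move in which coordinate $k$ passes $a$. It is a nondecreasing step function.

The next proof conjugates the $\psi_k$ one at a time, a device familiar from multimarginal transport (Gangbo and Święch 1998).

**LEMMA 3.** *If $p$ minimizes $D_{J,c}$ over $[p,q]$, there is a staircase from $p$ to $q$ such that*

$$\int_{p_k}^aW_k\le\psi_k(a)-\psi_k(p_k)\qquad(k\in J,\ p_k\le a\le q_k).\tag{7}$$

*It has at most $2n$ moves in each coordinate and is found in $O(Kn^2)$ operations.*

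**PROOF.** We use induction on $|J|$, the empty case being trivial. Let $k=\min J$. Write points as $(a,z)$, where $a$ is coordinate $k$, and let $p',q'$ be the remaining coordinates of $p,q$. Put

$$L_z(a)=ca\prod_{l\in J\setminus\{k\}}z_l-\sum_{l\in J\setminus\{k\}}\psi_l(z_l),\qquad\eta(a)=\max_{z\in[p',q']}L_z(a).$$

The hypothesis says that $p'$ attains $\eta(p_k)$ and that

$$\eta(a)-\eta(p_k)\le\psi_k(a)-\psi_k(p_k)\qquad(p_k\le a\le q_k).\tag{8}$$

By Lemma 2, the maximum defining $\eta$ can be restricted to a finite chain of grid points that does not depend on $a$. Let $p_k=a_0<\dots<a_r=q_k$ delimit the maximal linear pieces of $\eta$, and let the chain point $z^j$ attain $\eta$ on $[a_{j-1},a_j]$. The slopes of these pieces increase strictly, and the slope of $L_z$ is nondecreasing along the chain. Hence $z^1,\dots,z^r$ are distinct and increasing. Set $z^0=p'$ and $z^{r+1}=q'$.

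For $j=0,\dots,r$, the point $z^j$ attains $\eta(a_j)$. It therefore minimizes $D_{J\setminus\{k\},ca_j}$ over $[z^j,z^{j+1}]$. Holding coordinate $k$ at $a_j$, follow the staircase from $z^j$ to $z^{j+1}$ given by induction. Then, if $j<r$, move coordinate $k$ to $a_{j+1}$.

The height of this last move is the slope of $\eta$, so (8) gives (7) for coordinate $k$. For the other coordinates, add the inequalities from the successive boxes.

At each depth of the recursion the boxes follow one another along a chain of grid points, so at most $n$ of them are more than a single point. Each costs $O(n)$ operations, for the upper envelope of $O(n)$ lines sorted by slope. A box with $r$ moves creates at least $r-1$ nontrivial boxes at the next depth. Both bounds follow. □

### 4.2. Monotone rounding

For $c<d$, *rounding on* $(c,d)$ is the following random map. Draw one number $V$ uniformly from $(c,d)$. Send the points of $(c,V]$ to $c$ and those of $(V,d)$ to $d$, and fix all other points. This map is nondecreasing and preserves every point in expectation. *Truncation at* $c$ is the map $\theta\mapsto\min(\theta,c)$.

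The next lemma is the construction of Chacon and Walsh (1976), read as a random map.

**LEMMA 4.** *Let $\Theta$ and $W$ be finitely supported random variables with integrated quantile functions $\psi\ge\phi$, respectively. There is a random nondecreasing map $G$, independent of $\Theta$, such that $G(\Theta)$ has the law of $W$ and $E[G(\theta)]\le\theta$ for every $\theta$. It is a composition of independent roundings and truncations, at most one for each atom of $W$.*

**PROOF.** The function $C_Z(\lambda)=E(\lambda-Z)^+$ determines the law of $Z$. We have $C_\Theta(\lambda)=\max_{0\le a\le1}\{\lambda a-\psi(a)\}$, and likewise for $W$. Hence $C_\Theta\le C_W$. Moreover $C_W$ is the maximum of zero and the lines

$$\ell_w(\lambda)=E[(\lambda-W)1\{W\le w\}],$$

where $w$ ranges over the atoms of $W$. Their slopes lie in $(0,1]$.

Start from $Z=\Theta$ and treat the lines in turn. If $\ell_w\le C_Z$, do nothing. Otherwise $\{\ell_w>C_Z\}$ is an interval $(c,d)$ with $c$ finite.

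If $d$ is finite, round $Z$ on $(c,d)$. This leaves $C_Z$ unchanged outside the interval and makes it affine inside. If $d=\infty$, then $\ell_w$ has slope 1, and we truncate $Z$ at $c$. In both cases $C_Z$ becomes $\max(C_Z,\ell_w)$. At the end $C_Z=C_W$. Every map used is nondecreasing and raises no point in expectation. □

### 4.3. The policy

**THEOREM 2 (INDEX THEOREM FOR AN ARBITRARY TARGET).** *For a finite discounted multiarmed bandit and a target $x\ge0$, the following are equivalent:*

(a) *$x$ is attainable;*

(b) *$\Delta(S)\ge0$ for all $S\subseteq\mathcal N$;*

(c) *$\Delta(S(s))\ge0$ for the at most $n$ nonempty sets $S(s)$;*

(d) *some private index policy ranked by the dual indices has $x^u\le x$.*

*In $O(n^3)$ operations one finds either a violated law or such a policy.*

**PROOF.** Lemma 1 gives (a) ⇒ (b). The implications (b) ⇒ (c) and (d) ⇒ (a) are immediate. Assume (c).

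*Construction.* By Theorem 1, the origin minimizes $D$ over $[0,1]^K$. Apply Lemma 3 with $c=1$, and number the moves of the staircase $1,2,\dots$. Regard $W_k$ as a random variable on $[0,1]$ with Lebesgue measure. By (7), its integrated quantile function is at most $\psi_k$. Lemma 4 gives maps $G_k$, which we draw independently of each other and of the lives.

Let $R_k(w)$ be the number of the first move of coordinate $k$ with height at least $w$, or of its last move if there is none. Define

$$I_k(i)=R_k(G_k(\theta_i)).$$

This is a private index policy ranked by $\theta$, and different projects never tie. By monotonicity, the least index in the life of project $k$ is $\xi_k=R_k(G_k(\Theta_k))$. These variables are independent, and $\xi_k$ has the law of $R_k(W_k)$.

*The competition faced by a project.* We claim that, for every atom $w$ of $W_k$,

$$\Pr\{\xi_l<R_k(w)\text{ for all }l\ne k\}=w.\tag{9}$$

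The move $j=R_k(w)$ has height $w$. Let $a_l$ be coordinate $l$ during this move, so that $w=\prod_{l\ne k}a_l$. If $w=0$, some coordinate $l\ne k$ has not yet moved. Then $\xi_l>j$, and (9) holds.

If $w>0$, all coordinates are positive after move $j$. Every later move of $l\ne k$ is then strictly higher than every earlier one, because coordinate $k$ has increased in between. So $R_l(W_l)<j$ exactly when $W_l$ is the height of one of the earlier moves. This has probability $a_l$, and independence gives (9).

*Which plays occur.* Fix $m\le\zeta_k$, and let $\mu=R_k(G_k(M_m^k))$ be the least index among $X_0^k,\dots,X_m^k$. Then play $m$ of project $k$ occurs if and only if $\xi_l<\mu$ for all $l\ne k$.

Indeed, if some $\xi_l>\mu$, project $k$ cannot be played in a state of index $\mu$ while the system runs. If all $\xi_l<\mu$, no other project can be played in its state of least index until play $m$ of project $k$ has occurred. No other project can then halt the system first. Since lives are finite, play $m$ occurs.

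*Performance.* Every possible value of $M_m^k$ is an atom of $\Theta_k$, because play $m$ may be fatal. Hence $G_k(M_m^k)$ is almost surely an atom of $W_k$. By (9), the probability that play $m$ occurs, given $G_k$ and the life of project $k$, is $G_k(M_m^k)$. Lemma 4, (3) and (2) now give, for $i\in\mathcal N_k$,

$$x_i^u=E\sum_{m\le\zeta_k}1\{X_m^k=i\}\,G_k(M_m^k)\le E\sum_{m\le\zeta_k}1\{X_m^k=i\}\,M_m^k=y_i(1)\le x_i.$$

*Cost.* Each application of Lemma 4 has $O(n)$ steps of $O(n)$ operations. With Theorem 1 and Lemma 3, the total is $O(\sum_kn_k^3+Kn^2)=O(n^3)$. □

**COROLLARY 1 (ARBITRARY OBJECTIVES AND CONSTRAINTS).** *Every admissible policy has the same performance vector as a private index policy ranked by a deterministic vector. Thus, if a problem whose objective and constraints depend only on $x^u$ has an optimal policy, it has one of this form.*

**PROOF.** Apply Theorem 2 to the performance vector of the given policy. The two vectors have equal coordinate sums, so they coincide. □

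**REMARK.** The ranking within a project depends only on that project's data and target. This is the analogue of the decomposability of Gittins indices. The projects interact only in the off-line choice of the rounding intervals.

## 5. Other indexable systems

### 5.1. Extended polymatroids

We recall the definition in BN. For each nonempty $S\subseteq\mathcal N$, let $A^S$ be a vector that is positive on $S$ and zero elsewhere, and let $b(S)\ge0$. The polytope

$$\mathcal P=\{v\ge0:\ A^S\cdot v\ge b(S)\text{ for all }S,\ A^{\mathcal N}\cdot v=b(\mathcal N)\}$$

is an *extended contra-polymatroid* if, for each maximal chain of nonempty sets, the solution of the corresponding $n$ equations lies in $\mathcal P$.

**LEMMA 5.** *Some $v\in\mathcal P$ satisfies $v\le x$ if and only if $A^S\cdot x\ge b(S)$ for all $S$.*

**PROOF.** Necessity is clear. Given $r\ge0$, subtract the largest multiple of $A^{\mathcal N}$ that leaves it nonnegative, delete a zero coordinate, and repeat. This writes $r$ as a nonnegative combination of the $A^S$ along a maximal chain. If the inequalities hold, the point $v$ of that chain satisfies $r\cdot v\le r\cdot x$. So no hyperplane strictly separates $x$ from $\mathcal P+\mathbb R_+^n$. □

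### 5.2. Klimov's model

One server attends $n$ classes without preemption or unnecessary idling (Klimov 1974). Class $i$ has Poisson arrivals of rate $\alpha_i\ge0$, and service times $v_i$ with mean $\bar v_i>0$ and finite second moment. Bernoulli feedback follows a substochastic matrix $P$ of spectral radius less than one.

Put $\Lambda=\alpha(I-P)^{-1}$ and $\rho_i=\Lambda_i\bar v_i$. Assume $\Lambda>0$ and $\rho=\sum_i\rho_i<1$. The performance $x_i^u$ is the steady-state mean number of class-$i$ jobs waiting.

Let $t^S$ solve $t_i=\bar v_i+(Pt)_i$ on $S$ and vanish elsewhere. We use the following known result (Tsoucas 1991; Bertsimas, Paschalidis and Tsitsiklis 1995). *The performance region is the extended contra-polymatroid with $A^S=t^S$, where $b(S)$ is the value of $t^S\cdot x^u$ under any priority rule that ranks $S$ above its complement.*

**THEOREM 3.** *In this model, given $x\ge0$, one can find in $O(n^5)$ operations $n$ nested sets whose conservation laws hold at $x$ if and only if $x$ is attainable.*

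We first put the laws in a convenient form. Let $w_0=\frac12\sum_i\Lambda_iE[v_i^2]$ and $c_j=\sum_i\rho_ip_{ij}$.

**LEMMA 6.** *With $t=t^S$ and $\sigma=\alpha\cdot t\le\rho$, we have $b(S)=\sigma(w_0+c\cdot t)/(1-\sigma)$.*

**PROOF.** This is the usual quadratic balance. Give priority to $S$, give each class-$j$ job the weight $t_j$, and let $V$ be the total weight present. Let $V_i$ be its mean at the start of a class-$i$ service, so that $V_i=0$ for $i\notin S$.

The change $\delta_i$ in $V$ over such a service has mean $-(1-\sigma)\bar v_i$ for $i\in S$. For every $i$,

$$E\delta_i^2=t_i^2-2t_i\big(\sigma\bar v_i+(Pt)_i\big)+\sum_j(\bar v_i\alpha_j+p_{ij})t_j^2+\sigma^2E[v_i^2]+2\sigma\bar v_i(Pt)_i.$$

In steady state the increments of $V^2$ over services and idle periods are integrable, so they have mean zero:

$$2(1-\sigma)\sum_i\rho_iV_i=\sum_i\Lambda_iE\delta_i^2+(1-\rho)\sum_j\alpha_jt_j^2.$$

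Using $\Lambda=\alpha+\Lambda P$ and $t_i(t_i-(Pt)_i)=t_i\bar v_i$, this becomes

$$(1-\sigma)\sum_i\rho_i(V_i-t_i)=\sigma^2w_0+\sigma\,c\cdot t.$$

The time-average weight of the waiting jobs is $\sum_i\rho_i(V_i-t_i)+\sigma w_0$, which gives the formula. □

Put $d=x+c\ge0$ and $q=x-w_0\alpha$, and define

$$\sigma(t)=\alpha\cdot t,\qquad\tau(t)=d\cdot t,\qquad g(t)=\sigma(t)\tau(t)-q\cdot t.$$

By Lemma 6, the law for $S$ says that $g(t^S)\le0$. We shall maximize $g$ over the polytope $T=\{t:0\le t\le\bar v+Pt\}$, which contains every $t^S$.

Let $T_S$ be the face on which the upper constraints in $S$ are tight. For $j\notin S$ put $e^j=t^{S\cup\{j\}}-t^S\ge0$. The vector $(I-P)e^j$ is zero on $S$, positive at $j$ and nonpositive elsewhere. A point of $T_S$ is determined by its coordinates outside $S$. Hence:

(i) every point of $T_S$ is $t^S$ plus a nonnegative combination of the $e^j$;

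(ii) from any point of $T_S$ one can move along $e^j$, within $T_S$, until reaching $T_{S\cup\{j\}}$.

**LEMMA 7.** *For $0\le\sigma_0\le\rho$, any linear function $\kappa\cdot t$ can be maximized over $\{t\in T:\sigma(t)=\sigma_0\}$ in $O(n^3)$ operations.*

**PROOF.** This is the parametric computation of Gittins indices (Kallenberg 1986), applied to the reversed routing. Start from $S=\emptyset$, and add any $j$ with $\alpha\cdot e^j=0$ and $\kappa\cdot e^j\ge0$ until none is left. Then $\sigma(t^S)=0$. By (ii), $T_S$ contains a maximizer over $T$ of $(\kappa+\mu\alpha)\cdot t$ for every $\mu$. By (i), $t^S$ is one for all sufficiently negative $\mu$.

Now raise $\mu$, and add $j$ whenever $\alpha\cdot e^j>0$ and $(\kappa+\mu\alpha)\cdot e^j$ reaches zero. At that value both $t^S$ and $t^{S\cup\{j\}}$ are maximizers. By (ii), the new face contains a maximizer for all larger $\mu$. By (i), the new vertex remains one until the next addition.

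At the end $\sigma(t^S)=\sigma(t^{\mathcal N})=\rho$. Each point of the polygonal path through these vertices is optimal for some $\mu$, and hence optimal among points with its own value of $\sigma$. There are at most $n$ pivots, each costing $O(n^2)$. □

**LEMMA 8.** *The function $g$ has a least maximizer $t^*$ on $T$. Write $\sigma^*=\sigma(t^*)$ and $\tau^*=\tau(t^*)$. Given any $(\sigma_0,\tau_0)$, one can rule out one of the following in $O(n^3)$ operations:*

$$\text{(A) }\ \sigma^*>\sigma_0,\ \tau^*\le\tau_0;\qquad\qquad\text{(B) }\ \sigma^*\le\sigma_0,\ \tau^*>\tau_0.$$

**PROOF.** The set $T$ is compact and closed under coordinatewise maxima. Given $t,t'\in T$, let $t^+$ be its greatest element below $t+t'$. Then $t^+\ge t\vee t'$, and maximality gives $t^+=\min\{t+t',\ \bar v+Pt^+\}$.

Put $t^-=t+t'-t^+\ge0$. Wherever $t_i^->0$, the upper constraint is tight at $t^+$, and subtraction gives $t_i^-\le\bar v_i+(Pt^-)_i$. So $t^-\in T$. With $h=t^+-t\ge0$ and $h'=t^+-t'\ge0$,

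$$g(t^+)+g(t^-)-g(t)-g(t')=\sigma(h)\tau(h')+\sigma(h')\tau(h)\ge0.$$

If $t$ and $t'$ are maximizers, so is $t^-\le t\wedge t'$. A maximizer of least coordinate sum therefore lies below all others.

Next let $t'$ maximize $g$ subject to $\sigma(t)=\sigma_0$, and put $\tau'=\tau(t')$. We claim that

$$(\sigma^*-\sigma_0)(\tau^*-\tau')\ge0.\tag{10}$$

Suppose not, and form $t^\pm$ from $t^*$ and $t'$. The image of $t^+$ under $(\sigma,\tau)$ dominates the corner $(\sigma^*\vee\sigma_0,\ \tau^*\vee\tau')$. One of the images of $t^*,t'$ lies directly to the left of this corner, and the other directly below it. So the corner is the image of a convex combination $\hat t$ of $t^+,t^*,t'$.

The point $\check t=t^*+t'-\hat t$ is the same combination of $t^-,t',t^*$. It lies in $T$ and maps to the opposite corner. Therefore

$$g(\hat t)+g(\check t)-g(t^*)-g(t')=|\sigma^*-\sigma_0|\,|\tau^*-\tau'|>0.$$

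One of $\hat t,\check t$ has $\sigma=\sigma_0$, and thus value at most $g(t')$. The other has value at most $g(t^*)$. This contradiction proves (10).

If $\sigma_0<0$, rule out (B). If $\sigma_0>\rho$, rule out (A). Otherwise $g$ is linear on $\{\sigma=\sigma_0\}$, and Lemma 7 computes $t'$. If $\tau'>\tau_0$, then (10) rules out (A). If $\tau'\le\tau_0$, then (B) and (10) would force $\sigma^*=\sigma_0$. In that case $t'$ is a global maximizer, so $t^*\le t'$ and $\tau^*\le\tau_0$. Thus (B) is ruled out. □

**PROOF OF THEOREM 3.** Suppose $t^*\in T_S$ and $S\ne\mathcal N$. For $j\notin S$ define

$$\ell_j(\sigma,\tau)=a_j\sigma+a_j'\tau-q\cdot e^j,\qquad a_j=d\cdot e^j\ge0,\quad a_j'=\alpha\cdot e^j\ge0.$$

Then $\ell_j^*=\ell_j(\sigma^*,\tau^*)$ equals $\nabla g(t^*)\cdot e^j$. If $\ell_j^*>0$, then (ii) and the optimality of $t^*$ give $t^*\in T_{S\cup\{j\}}$. If all $\ell_j^*\le0$, put $h=t^*-t^S$. By (i),

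$$g(t^*)-g(t^S)=\nabla g(t^*)\cdot h-\sigma(h)\tau(h)\le0,$$

so $t^S$ is a maximizer.

It therefore suffices to find a class $j$ for which $\ell_j^*$ is positive whenever any of these numbers is. We do so by elimination, comparing two classes $j,k$ at a time.

If their gradients are linearly dependent, the sets $\{\ell_j>0\}$ and $\{\ell_k>0\}$ are nested, and we keep the class with the larger set. Otherwise name them so that $\varepsilon=a_ja_k'-a_ka_j'>0$, and let $(\sigma_0,\tau_0)$ be the common zero of $\ell_j$ and $\ell_k$. Then

$$\varepsilon(\sigma^*-\sigma_0)=a_k'\ell_j^*-a_j'\ell_k^*,\qquad\varepsilon(\tau^*-\tau_0)=a_j\ell_k^*-a_k\ell_j^*.$$

So $\ell_j^*>0\ge\ell_k^*$ implies (A), and $\ell_k^*>0\ge\ell_j^*$ implies (B). Apply Lemma 8. Keep $k$ if (A) is ruled out, and $j$ otherwise.

Start from $S=\emptyset$ and repeatedly add the surviving class. This produces a maximal chain, using $O(n^2)$ comparisons of $O(n^3)$ operations each. Until some $t^S$ is a maximizer, the property $t^*\in T_S$ is preserved. Since $T_{\mathcal N}=\{t^{\mathcal N}\}$, the chain contains a maximizer. Its laws thus imply all the others, and Lemma 5 completes the proof. □

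### 5.3. Conservation laws alone

Both tests use the dynamics behind the conservation laws. The next result indicates why.

**PROPOSITION 2.** *Suppose the condition of Lemma 5 can be decided for every extended contra-polymatroid with polynomially many operations and evaluations of $(A^S,b(S))$. Then, for any discounted Markov decision process with $n$ states and two actions, one can decide whether the sum of the optimal values is at most a given $z$, in a number of operations polynomial in $n$ alone.*

**PROOF.** Let the actions have transition matrices $P_0,P_1$ and rewards $r_0,r_1$. Start with unit mass in every state. Let $A^S$ be the vector of discounted frequencies of action 1 under the policy that uses it exactly on $S$. It is positive exactly on $S$ and is computed in $O(n^3)$ operations.

By the balance equations, the frequencies of action 0 are $\nu-HA^S$, where

$$\nu=(I-\beta P_0^\top)^{-1}\mathbf 1>0,\qquad H=(I-\beta P_0^\top)^{-1}(I-\beta P_1^\top).$$

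Let $h_i$ be row $i$ of $H$ divided by $\nu_i$. Then $h_i\cdot A^S\le1$, with equality for $i\in S$. The value of the policy is $z_0+\delta\cdot A^S$, where $z_0=r_0\cdot\nu$ and $\delta=r_1-H^\top r_0$.

If $z<z_0$ the answer is no. If $z=z_0$ it is yes exactly when $\delta\le0$. Otherwise choose $M$ at least as large as all entries of the $h_i$ and of $\delta/(z-z_0)$, and put

$$b(S)=M\mathbf 1\cdot A^S-1,\qquad x=M\mathbf 1-\delta/(z-z_0).$$

The equations of a maximal chain with least set $\{i\}$ are solved by $M\mathbf 1-h_i\ge0$, which satisfies all the constraints. So $b\ge0$, and these data define an extended contra-polymatroid. Finally, $A^S\cdot x\ge b(S)$ says exactly that policy $S$ has value at most $z$. □

To our knowledge no such algorithm for Markov decision processes is known. The bounds of Ye (2011), for example, depend on $1/(1-\beta)$.

## 6. Conclusions

The index structure of a finite discounted bandit extends from the vertices of its performance region to all of its points. Gittins indices map rewards to a ranking of the states. The same construction in reversed time maps a target to a ranking, and independent monotone rounding turns that ranking into a policy.

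The results have three limits. Corollary 1 describes optimal policies but does not find the best target for a nonlinear objective. Theorem 3 is a test and does not construct a policy. Finally, we have not obtained a test with polynomially many operations for general branching bandits, which lie between the two models solved here and the general case of Proposition 2.

## References

Bertsimas, D. and J. Niño-Mora (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **21** 257–306.

Bertsimas, D., I. Paschalidis and J. Tsitsiklis (1995). Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Trans. Automat. Control* **40** 2063–2075.

Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. *Econometrica* **59** 1175–1187.

Cai, Y., C. Daskalakis and S. M. Weinberg (2012). An algorithmic characterization of multi-dimensional mechanisms. *Proc. 44th ACM Symposium on Theory of Computing*, 459–478.

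Chacon, R. V. and J. B. Walsh (1976). One-dimensional potential embedding. *Séminaire de Probabilités X*, Springer, 19–23.

Coffman, E. G. and I. Mitrani (1980). A characterization of waiting time performance realizable by single server queues. *Oper. Res.* **28** 810–821.

Denardo, E. V., E. A. Feinberg and U. G. Rothblum (2013). The multi-armed bandit, with constraints. *Ann. Oper. Res.* **208** 37–62.

Federgruen, A. and H. Groenevelt (1988). $M/G/c$ queueing systems with multiple customer classes: Characterization and control of achievable performance under nonpreemptive priority rules. *Management Sci.* **34** 1121–1138.

Feinberg, E. A. and U. G. Rothblum (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.* **37** 129–153.

Gangbo, W. and A. Święch (1998). Optimal maps for the multidimensional Monge–Kantorovich problem. *Comm. Pure Appl. Math.* **51** 23–45.

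Gittins, J. C. and D. M. Jones (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, North-Holland, 241–266.

Goodman, J. B. and W. A. Massey (1984). The non-ergodic Jackson network. *J. Appl. Probab.* **21** 860–869.

Grötschel, M., L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Itoko, T. and S. Iwata (2007). Computational geometric approach to submodular function minimization for multiclass queueing systems. *Proc. 12th IPCO*, Springer, 267–279.

Kallenberg, L. C. M. (1986). A note on M. N. Katehakis' and Y.-R. Chen's computation of the Gittins index. *Math. Oper. Res.* **11** 184–186.

Klimov, G. P. (1974). Time sharing service systems I. *Theory Probab. Appl.* **19** 532–551.

Mitrani, I. and J. H. Hine (1977). Complete parameterized families of job scheduling strategies. *Acta Inform.* **8** 61–73.

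Sato, H. and R. Shirakawa (2026). Feasible search behavior. arXiv:2609.16431.

Sonin, I. M. (2008). A generalized Gittins index for a Markov chain and its recursive calculation. *Statist. Probab. Lett.* **78** 1526–1533.

Tsoucas, P. (1991). The region of achievable performance in a model of Klimov. IBM Research Report RC16543.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* **36** 593–603.
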